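# Polynomial-Time Learning of Halfspaces with Distance Ball Noise under a Boundary Contact Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under distance ball noise, an instance receives the label of a random instance within distance $\rho$ of it. The noise rate depends on the target and on the unknown distribution, and it can be close to 1. We show that, for known $\rho$, halfspaces in $\mathbb R^n$ can be learned to arbitrary accuracy in polynomial time under three conditions with polynomially bounded parameters. The distribution has a bounded first moment, it does not concentrate at the decision boundary, and it has some locally spread-out mass at the boundary with further such mass at distance $\rho$. For well-conditioned log-concave distributions, the running time is polynomial in $n$, $1/\epsilon$ and $1/\beta$. Here $\beta$ bounds the class masses from below and measures how far the balls around boundary points are from having mass 0 or 1. We prove that $\beta^{-\Omega(1)}$ examples can be necessary, for $\beta$ between a small constant and $e^{-\Omega(n)}$. The upper bounds extend to every known similarity function that decreases with Euclidean distance.

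## 1 Introduction

Most positive results on learning with class noise assume that the correct label of an instance is at least as likely as the wrong one. Jabbari, Holte and Zilles [11] gave a framework without this assumption, in which noise may depend on the instance, the target and the distribution. Their first example, suggested by Shai Ben-David, is *distance ball noise*: the label of $x$ is copied from a random instance within distance $\rho$ of $x$. The learner has to recover the noise-free target.

For halfspaces, [11] gives two results. Thresholds on the line are learnable under every distribution. In $\mathbb R^n$, under a probabilistic Lipschitz condition, halfspaces are learnable down to an error floor. Running time is not considered. The difficulty of going beyond simple classes is also discussed in [10]. To our knowledge, it has remained open whether halfspaces in higher dimensions can be learned to arbitrary accuracy for any broad class of distributions.

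Later work on noisy halfspaces does not settle this question. Polynomial-time learners for log-concave distributions exist under Massart noise [8] and Tsybakov noise [5]. As with random classification noise [1], the target is then the Bayes classifier of the noisy data. Menon et al. [14] give an efficient learner when the noisy concept is a monotone function of one linear score. Distance ball noise has neither property in general. Agnostic learners for log-concave distributions [6, 20] predict the observed labels. We show that predicting these labels well can force an error of $0.4$ with respect to the target.

Two other lines of work concern averaged labels. Bressan et al. [3] characterize when neighborhood averages can be learned from clean labels, which is the reverse of our problem. In learning from label proportions, averages are observed over finite bags. Proper learning of halfspaces is NP-hard there [18], and it is tractable for random bags of Gaussian instances [2].

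Our approach starts from the following observation. Moving a ball slightly changes its positive mass only through instances near its surface. The rate of change reveals $n$ of the $n+1$ Chow parameters of the target on that surface, and the last one can be guessed. Choosing among the guesses requires an identifiability theorem. We prove it by using each pair of instances at distance $\rho$ twice, with either instance as the center.

Several ingredients are known. Chow parameters determine a halfspace [4] and are a standard tool against noise [7]. Some losses depend on the labels only through these parameters [16, 17]. Gradients can be estimated by random perturbation [9].

The paper makes three contributions. *(i)* We give an identifiability theorem and a polynomial-time learner for halfspaces under distance ball noise and its generalization to similarity functions, assuming the regularity conditions of Definition 2. *(ii)* We verify these conditions for well-conditioned log-concave distributions in terms of one visibility parameter $\beta$. *(iii)* We prove that polynomial dependence on $1/\beta$ is necessary, and that our learner succeeds in cases where Empirical Risk Minimization (ERM) fails.

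## 2 Preliminaries

The input space is $\mathbb R^n$ with the Euclidean norm $|\cdot|$, and $B(x,r)$ is the open ball of radius $r$ around $x$. Instances are drawn from an unknown distribution $D$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions are taken with respect to $D$. We write $a_+=\max(a,0)$.

An affine function $g(x)=v\cdot x+v_0$ defines the concept $c_g=\mathbf 1[g\ge0]$. We call $g$ *normalized* if the largest absolute value of its $n+1$ coefficients is 1. The target is $c=c_\ell$, where $\ell(x)=w\cdot x+b$ and $|w|=1$. Its *decision boundary* is $H=\{\ell=0\}$. We put
$$W(g)=\{x: c_g(x)\ne c(x)\},\qquad \mathrm{err}(g)=D(W(g)).$$

As in [11], a *noise model* $\Phi$ specifies the probability $\Phi(c,D,x)$ that the instance $x$ gets the label $y=1$. A learner knows the model and sees independent noisy examples $(x,y)$. Given $\epsilon$ and $\delta$, it must output a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. Running time counts operations on real numbers, including random draws and evaluations of the function $k$ below.

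## 3 Noise from similar instances

### 3.1 Similarity noise models

**Definition 1.** *A similarity function is a non-increasing function $k:[0,\infty)\to[0,1]$ that is positive near 0. For bounded $f$, let*
$$N_f(x)=\int f(z)\,k(|x-z|)\,dD(z),\qquad Z=N_1.$$
*The similarity noise model is $\Phi^k(c,D,x)=N_c(x)/Z(x)$ for $x\in\mathrm{supp}(D)$.*

For $k=\mathbf 1_{[0,\rho)}$ this is distance ball noise, denoted $\Phi^{\mathrm{dr}(\rho)}$ in [11], and $Z(x)$ is the mass of $B(x,\rho)$. Exponential and Gaussian $k$ give population versions of Nosofsky's exemplar model of human categorization [15], with Euclidean distance and no response bias.

Some restriction on the distribution is unavoidable.

**Proposition 1.** *Under $\Phi^{\mathrm{dr}(1)}$ in $\mathbb R^2$, two halfspaces that differ on half of the mass can have the same noisy concept. This can happen (a) when their boundaries pass through the data, and (b) when they have a margin and a constant fraction of pairs of instances are at distance about 1.*

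*Proof.* (a) Let $D$ be uniform on a disc of diameter less than 1. Every halfspace through its center has the noisy concept $1/2$.

(b) Put mass $1/4$ uniformly on each of the discs of radius $1/100$ around $(0,\pm1/4)$. Put mass $1/2$ uniformly on the disc of radius 1 around $(10,0)$. Both halfspaces $\{x_1\pm x_2\ge0\}$ have noisy concept $1/2$ on the small discs and 1 on the large one. □

### 3.2 Contact with the decision boundary

In neither example is there a pair of instances at distance $\rho$ with one member at the decision boundary. We will show that such pairs make learning possible.

Let $p\ge0$ be a function such that the measure $P(Y)=\int_Yp(x)\,dx$ satisfies $P\le D$. If $D$ has a density, $p$ can be that density. A point $x$ is *$s$-interior* if $p(x+u)\ge p(x)/2$ for all $|u|\le s$. For a set $Y$ of $s$-interior points, $|u|\le s$ and $F\ge0$, a change of variables gives
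$$\int_Y F(z+u)\,dP(z)\le2\int F\,dD.\tag{1}$$

**Definition 2.** *Let $K\ge2$, $s\in[1/K,1]$, $t=s/(60n^2)$, and $\Delta(r)=k(r-t)-k(r+t)$ for $r\ge s$. The pair $(c,D)$ is $(s,K)$-regular for $k$ if the following hold.*

*(R1) $E_{x\sim D}|x|\le K$.*

*(R2) $D(|\ell|\le u)\le Ku$ for all $u>0$.*

*(R3) For some $p$ as above,*
$$\iint_\Gamma\Delta(|x-z|)\,dP(x)\,dP(z)\ge1/K,$$
*where $\Gamma$ is the set of pairs $(x,z)$ of $s$-interior points with $|x-z|\ge s$ and $|\ell(z)|\le t$.*

Condition (R2) is the probabilistic Lipschitz condition used in [11], with $\psi(\gamma)=\min(1,K/\gamma)$. We call (R3) the *contact condition*. For distance ball noise it counts pairs with $z$ within $t$ of $H$ and $|x-z|$ within $t$ of $\rho$. The examples of Proposition 1 satisfy (R1) and (R2), so (R3) cannot be dropped.

The contact condition concerns only a small part of $D$. The rest may be discrete or disconnected. Under distance ball noise, (R3) holds for some $s$ and $K$ as soon as $D$ has a density bounded below near one point of $H$ and near one point at distance $\rho$ from it.

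*Example 1.* Take any distribution on the unit ball and add a $N(0,\varsigma^2I)$ perturbation, with $\varsigma\le1$. Consider distance ball noise, and suppose that $\lambda>0$ and
$$s\le\min\Big\{\frac\rho2,\ \frac{\varsigma^2}{8(\sqrt n+\sqrt{\ln(4/\lambda)})}\Big\},\qquad \Pr_{x,z}\big[\,|\ell(z)|\le t,\ \big||x-z|-\rho\big|<t\,\big]\ge\lambda.$$
The density satisfies $|\nabla\ln p(x)|\le(|x|+1)/\varsigma^2$. Hence all points of norm at most $1+\sqrt n+\sqrt{2\ln(4/\lambda)}$ are $s$-interior. By Gaussian concentration they carry mass at least $1-\lambda/4$. So the pair is $(s,K)$-regular with $K=\max(2/\lambda,1/s)$.

## 4 Recovering the target halfspace

Throughout this section, $(c,D)$ is $(s,K)$-regular. We write $A\lesssim B$ if $A\le(nK)^CB$ for an absolute constant $C$. A quantity is *small* if it is at most $(nK)^{-C}$ for a sufficiently large absolute constant $C$.

Delete from $\Gamma$ all pairs containing a point of norm above $4K^2$. By (R1) and Markov's inequality, the integral in (R3) remains at least $1/(2K)$. For each $x$, define a measure of mass at most 1 by
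$$d\Pi_x(z)=\mathbf 1_\Gamma(x,z)\,\Delta(|x-z|)\,dP(z).$$
Call $x$ an *anchor* if $\Pi_x$ has mass at least $1/(4K)$. Anchors are $s$-interior and have norm at most $4K^2$. Non-anchors contribute at most $1/(4K)$ to the integral, so the set $\mathcal A$ of anchors satisfies
$$P(\mathcal A)\ge 1/(4K).\tag{2}$$

### 4.1 Local Chow parameters

Let $\sigma=10nt$, and let $\xi$ be uniform on $B(0,\sigma)$. Note that $\sigma+3t\le s$. Define $\kappa(0)=0$ and
$$\kappa(r)=\frac{E\,[\xi_1\,k(|re_1-\xi|)]}{\sigma r}\quad(r>0),\qquad d\nu_x(z)=\kappa(|z-x|)\,dD(z).$$

**Lemma 1.** *(a) For every bounded $f$ and every $x$,*
$$\frac1\sigma E\,[N_f(x+\xi)\,\xi]=\int f(z)\,(z-x)\,d\nu_x(z).$$
*(b) $0\le\kappa(r)\le\min\{(n+1)/\sigma,\ 1/r\}$ for $r>0$.*

*(c) If $(x,z)\in\Gamma$ and $|u|\le3t$, then $\Delta(|z-x|)\lesssim\kappa(|z+u-x|)$.*

*Proof.* (a) The vector $E[k(|z-x-\xi|)\xi]/\sigma$ is fixed by every orthogonal map that fixes $z-x$. It therefore equals $\kappa(|z-x|)(z-x)$. Now apply Fubini's theorem.

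(b) Let $d_\pm=(r^2+|\xi|^2\pm2r|\xi_1|)^{1/2}$. By symmetry in the sign of $\xi_1$,
$$r\kappa(r)=\frac1{2\sigma}E\big[\,|\xi_1|\,(k(d_-)-k(d_+))\,\big],\tag{3}$$
which lies in $[0,1]$.

The ball $B=B(0,\sigma)$ contains the double cone over a central section. So this section has $(n-1)$-volume at most $n\,\mathrm{vol}(B)/(2\sigma)$. Put $\varphi(\zeta)=\zeta_1\mathbf 1_B(\zeta)/(\sigma\,\mathrm{vol}\,B)$. Since $\varphi$ is odd,
$$r\kappa(r)=\int k(|\zeta|)\,\big(\varphi(\zeta+re_1)-\varphi(\zeta)\big)\,d\zeta .$$
The intersection of $B$ and $B-re_1$ contributes at most $r/\sigma$. Their symmetric difference has volume at most $2r$ times that of the section, and so contributes at most $nr/\sigma$.

(c) Let $r_0=|z-x|\ge s$ and $r=|z+u-x|$. Then $|r-r_0|\le3t$ and $r\ge50n^2t$, so $\sigma^2/(2r)\le t$. The density of $\xi_1$ is at most $n/(2\sigma)$, so $|\xi_1|\ge5t$ with probability at least $1/2$. On this event,
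$$d_+\ge r+|\xi_1|\ge r_0+t,\qquad d_-\le r-|\xi_1|+\frac{\sigma^2}{2r}\le r_0-t.$$
Thus (3) gives $r\kappa(r)\ge\Delta(r_0)/(8n)$. Finally, $r\le8K^2+1$. □

Since $\nu_x$ is non-negative, we can consider the perceptron loss of $g$ with respect to it:
$$L_x(g)=\int_{W(g)}|g|\,d\nu_x=\int(g_+-cg)\,d\nu_x.$$
Expanding $g(z)=g(x)+v\cdot(z-x)$ gives
$$L_x(g)=\int g_+\,d\nu_x-v\cdot\chi(x)-g(x)\,\mu(x),\tag{4}$$
where
$$\chi(x)=\int c(z)(z-x)\,d\nu_x(z),\qquad \mu(x)=\int c\,d\nu_x.$$
The first term of (4) involves no labels. By Lemma 1(a), $\chi(x)$ is determined by $N_c$ near $x$. Only the number $\mu(x)$ is missing.

### 4.2 Disagreement as seen from one anchor

The loss at any single anchor controls the error on the whole distribution.

**Lemma 2.** *If $x$ is an anchor and $g$ is normalized, then $\mathrm{err}(g)\lesssim L_x(g)^{1/4}$.*

*Proof.* Let $L>0$ be any upper bound on $L_x(g)$. We may assume that $L$ is small, as otherwise $1\lesssim L^{1/4}$. Put $F=|g|\mathbf 1_{W(g)}$. Choose a unit vector $e\perp w$ with $v\in\mathrm{span}(w,e)$. If $n=1$, take $e=0$.

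Let $u=\alpha w+\alpha'e$, with $(\alpha,\alpha')$ uniform on $[-2t,2t]^2$. Then $|u|\le3t$. By Lemma 1(c) and (1),
$$\int E_uF(z+u)\,d\Pi_x(z)\lesssim L.$$
As $x$ is an anchor, some $z_0$ with $(x,z_0)\in\Gamma$ satisfies $E_uF(z_0+u)\lesssim L$. Let $z_1$ be the projection of $z_0$ onto $H$. Then $|z_1|\lesssim1$. Since $|z_1-z_0|\le t$,
$$\int_{-t}^{t}\!\int_{-t}^{t}F(z_1+\alpha w+\alpha'e)\,d\alpha\,d\alpha'\lesssim L.$$

Write
$$g(z)=a_1\ell(z)+a_2\,e\cdot(z-z_1)+a_0,$$
with $a_1=v\cdot w$, $a_2=v\cdot e$ and $a_0=g(z_1)$. On the square of integration, $\ell=\alpha$ and $g=a_1\alpha+h$, where $h=a_2\alpha'+a_0$. For $\alpha>0$, the values of $F$ at $(\alpha,\alpha')$ and $(-\alpha,\alpha')$ are $(-a_1\alpha-h)_+$ and $(-a_1\alpha+h)_+$. Therefore
$$\int_{-t}^{t}\!\int_0^t(|h|-a_1\alpha)_+\,d\alpha\,d\alpha'\lesssim L.\tag{5}$$

Let $d=t|a_2|+|a_0|$, so $d\lesssim1$. On an interval of values of $\alpha'$ of length $t/2$, we have $|h|\ge d/2$. Since $|a_1|\le\sqrt n$, the integrand there is at least $d/4$ for $\alpha\le\min\{t,d/(4\sqrt n)\}$. Hence $d^2\lesssim L$, and all coefficients of $g-a_1\ell$ have absolute value $\lesssim\sqrt L$.

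Now $g$ is normalized, $L$ is small, and $|b|=|w\cdot z_1|\lesssim1$. It follows that $1\lesssim|a_1|$. If $a_1$ were negative, (5) would give $|a_1|\lesssim L$, which is impossible for small $L$. So $a_1>0$.

On $W(g)$ we have $g\ell\le0$, and thus
$$|\ell(z)|\le|g(z)-a_1\ell(z)|/a_1\lesssim\sqrt L\,(1+|z|).$$
By (R1) and (R2), $\mathrm{err}(g)\lesssim1/T+\sqrt L\,(1+T)$ for every $T>0$. Take $T=L^{-1/4}$. □

### 4.3 Disagreement between noisy halfspaces

The next theorem is a quantitative form of the property called noise-monotonicity in [11]. It assumes no regularity of the competing halfspace.

**Theorem 1.** *If $(c,D)$ is $(s,K)$-regular for $k$, then every normalized $g$ satisfies*
$$\mathrm{err}(g)^4\lesssim\|N_c-N_{c_g}\|_1\le\|\Phi^k(c,D,\cdot)-\Phi^k(c_g,D,\cdot)\|_1.$$

*Proof.* The second inequality holds because $Z\le1$. For the first, put $f=c-c_g$ and $W=W(g)$. Let $\gamma>0$ be any upper bound on $\|N_f\|_1$. We may assume that $\gamma$ is small. Define
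$$V(x)=\int f(z)(z-x)\,d\nu_x(z),\qquad m(x)=\int f\,d\nu_x,\qquad J(x)=\int_W|\ell|\,d\nu_x .$$
Lemma 1(b) gives $|m(x)|\lesssim1$. Lemma 1(a) and (1) give, for any set $Y$ of $s$-interior points and $|u|\le2t$,
$$\int_Y|V(x+u)|\,dP(x)\le2\gamma.\tag{6}$$
We have $f\ell=|\ell|\mathbf 1_W$ and $fg=-|g|\mathbf 1_W$. Hence
$$J(x)=w\cdot V(x)+\ell(x)m(x),\qquad L_x(g)=-v\cdot V(x)-g(x)m(x).\tag{7}$$
We have no reason to expect $m$ to be small, so we remove it from (7) in two different ways.

*Centers at the boundary.* Let $\tau=\sqrt\gamma\le t$, and let $Y$ be the set of $s$-interior $z$ with $|\ell(z)|\le t$. For $z\in Y$, the interval $I_z=\{\alpha:|\ell(z)+\alpha|\le\tau\}$ has length $2\tau$ and lies in $[-2t,2t]$. For $\alpha\in I_z$, Lemma 1(c) and the first identity in (7) give
$$\int_W|\ell(x)|\,\mathbf 1_\Gamma(x,z)\,\Delta(|x-z|)\,dP(x)\ \lesssim\ J(z+\alpha w)\ \lesssim\ |V(z+\alpha w)|+\tau.$$
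Integrate over $\alpha\in I_z$, and then over $z\in Y$ with respect to $P$. By (6) and the definition of an anchor,
$$\tau\int_{\mathcal A\cap W}|\ell|\,dP\lesssim\gamma+\tau^2,\qquad\text{so}\qquad\int_{\mathcal A\cap W}|\ell|\,dP\lesssim\sqrt\gamma.$$

Let $\mathcal A'$ be the set of anchors with $|\ell(x)|>1/(16K^2)$. By (2) and (R2), $P(\mathcal A')\ge3/(16K)$. The last display gives $P(\mathcal A'\cap W)\lesssim\sqrt\gamma$. As $\gamma$ is small,
$$P(\mathcal A'\setminus W)\ge1/(8K).$$

*Centers at correctly classified anchors.* By (6), some $x\in\mathcal A'\setminus W$ has $|V(x)|\lesssim\gamma$. Eliminating $m(x)$ from (7) gives
$$g(x)J(x)+\ell(x)L_x(g)=\big(g(x)w-\ell(x)v\big)\cdot V(x).$$
Since $x\notin W$, we have $g(x)\ell(x)\ge0$, so the two terms on the left cannot cancel. Also $|x|\le4K^2$, so $|\ell(x)|L_x(g)\lesssim(1+|\ell(x)|)\gamma$. Dividing by $|\ell(x)|>1/(16K^2)$ gives $L_x(g)\lesssim\gamma$. Lemma 2 completes the proof. □

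### 4.4 A polynomial-time learner

We first learn $N_c$. This step needs no assumption on the concept or the distribution.

**Lemma 3.** *For every $c$ and $D$ and every $\eta\in(0,1)$, one can compute in time $\mathrm{poly}(1/\eta)$ from noisy examples a function $\hat N:\mathbb R^n\to[0,1]$ such that $\|\hat N-N_c\|_1\le\eta$ with probability at least $0.95$. Here the computation of a distance counts as one step.*

*Proof.* Draw instances $z_1,\dots,z_M$. For $q\in[0,1]^M$, let
$$F_q(x)=\frac1M\sum_jq_j\,k(|x-z_j|).$$
Put $\hat Z=F_{(1,\dots,1)}$ and $q^*_j=c(z_j)$. Both $\|\hat Z-Z\|_2^2$ and $\|F_{q^*}-N_c\|_2^2$ have expectation at most $1/M$. So with probability at least $0.98$, both norms are at most $10/\sqrt M$.

Draw $M$ fresh examples. Minimize the empirical mean of $(F_q(x)-y\hat Z(x))^2$ over $q$, to within $M^{-1/2}$, and call the result $\hat N$. This is a Lipschitz convex problem on a cube, so projected subgradient descent solves it in polynomial time.

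The expected loss is $\|F_q-G\|_2^2$ plus a constant, where $G=\Phi^k(c,D,\cdot)\hat Z$. Note that $\|G-N_c\|_2\le\|\hat Z-Z\|_2$. All $F_q$ lie in the convex hull of $M+1$ functions with values in $[0,1]$. By the Rademacher bounds for convex hulls and Lipschitz losses [19, Ch. 26], with probability at least $0.97$ all empirical losses are within $O(\sqrt{\log M/M})$ of their expectations. Then
$$\|\hat N-G\|_2^2\le\|F_{q^*}-G\|_2^2+O(\sqrt{\log M/M}).$$
So $\|\hat N-N_c\|_2=O((\log M/M)^{1/4})$, and $M=\mathrm{poly}(1/\eta)$ suffices. □

**Theorem 2.** *There is a learner that, given $k$, $s$, $K$, $\epsilon$ and $\delta$, learns every halfspace $c$ with respect to $\Phi^k$ under every distribution $D$ for which $(c,D)$ is $(s,K)$-regular. It outputs a halfspace and uses $\mathrm{poly}(n,K,1/\epsilon,\log(1/\delta))$ examples and time.*

*Proof.* Let $\eta=\epsilon^{16}(nK)^{-C}$ for a large absolute constant $C$. Every estimate below uses a fresh sample of size $M=\mathrm{poly}(n,K,1/\eta)$.

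1. Compute $\hat N$ by Lemma 3.
2. Draw $\lceil40K\rceil$ instances. For each drawn $x$ with $|x|\le4K^2$, do the following.
   - By sampling $\xi$, compute a vector $\hat\chi$ within $\eta$ of $E[\hat N(x+\xi)\xi]/\sigma$.
   - Draw instances $z_1,\dots,z_M$ and let $r_j=|z_j-x|$. If $r_j<\eta$, set $\hat\kappa_j=0$. Otherwise sample $\xi$ to obtain $\hat\kappa_j$ within $\eta^2/r_j$ of $\kappa(r_j)$, and clip it to the range in Lemma 1(b).
   - For each multiple $\hat\mu$ of $\eta$ in $[0,(n+1)/\sigma]$, minimize
   $$\hat L(g)=\frac1M\sum_j\hat\kappa_j\,g(z_j)_+-v\cdot\hat\chi-g(x)\hat\mu$$
   over normalized $g$, to within $\eta$. Add the result to a list.
3. For each listed $g$, estimate $\|N_{c_g}-\hat N\|_1$ to within $\eta$ from unlabeled instances. Output a $g$ with the least estimate.

The normalized functions form the $2(n+1)$ facets of a cube. On each facet, $\hat L$ is convex with Lipschitz constant $\lesssim1$. So the running time is polynomial. By Hoeffding's inequality, all estimates have the stated accuracy with probability at least $0.98$.

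We next show that Step 2 draws a suitable anchor. For any $z$, the set $\mathcal A\cap B(z,\eta)$ has at least $s/(2\eta)$ disjoint translates by vectors of length at most $s$. By (1), its $P$-mass is at most $4\eta/s$. Applying Fubini's theorem and (1) once more,
$$\int_{\mathcal A}\Big(D(B(x,\eta))+E\,|\hat N-N_c|(x+\xi)\Big)\,dP(x)\lesssim\eta.$$
By (2) and Markov's inequality, the integrand is $\lesssim\eta$ on a set of anchors of mass at least $1/(8K)$. With probability at least $0.99$, Step 2 draws such an anchor $x$.

For this $x$, compare $\hat L$ with (4). Lemma 1(a) gives $|\hat\chi-\chi(x)|\lesssim\eta$, and one value $\hat\mu$ is within $\eta$ of $\mu(x)$. Dropping $B(x,\eta)$ and using approximate weights each change the first term by $\lesssim\eta$.

The function $\kappa(|z-x|)g(z)_+$ is the positive part of the inner product of $(v,v_0)$ with $\kappa(|z-x|)(z,1)$. Both vectors have norm $\lesssim1$. The Rademacher bound for linear classes [19, Ch. 26] therefore makes the sampling error at most $\eta$, uniformly in $g$, with probability at least $0.98$. Altogether, for this $x$ and $\hat\mu$,
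$$\sup_{g\text{ normalized}}|\hat L(g)-L_x(g)|\lesssim\eta.$$

The normalized positive multiple of $\ell$ has $L_x=0$. So the list contains some $g_0$ with $L_x(g_0)\lesssim\eta$. By Lemma 2,
$$\|N_{c_{g_0}}-N_c\|_1\le\mathrm{err}(g_0)\lesssim\eta^{1/4}.$$
The output $g$ of Step 3 then also satisfies $\|N_{c_g}-N_c\|_1\lesssim\eta^{1/4}$. By Theorem 1, $\mathrm{err}(g)\lesssim\eta^{1/16}$. For large $C$, this gives $\mathrm{err}(g)\le\epsilon/10$ with probability at least $0.9$.

Finally, repeat the procedure $O(\log(1/\delta))$ times and estimate all pairwise disagreements of the outputs to within $\epsilon/10$. Return an output whose estimated disagreement with more than half of the outputs is at most $3\epsilon/10$. With probability at least $1-\delta$, one exists and its error is at most $\epsilon/2$. □

## 5 Log-concave distributions

### 5.1 Visible halfspaces are learnable

For log-concave distributions, regularity follows from a simpler condition. Let $D_H$ be the probability measure on $H$ obtained by restricting the density of $D$ and normalizing.

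**Definition 3.** *The halfspace $c$ is $\beta$-visible if both of its classes have mass at least $\beta$ and*
$$E_{z\sim D_H}\,\mathrm{Var}_{x\sim D}\big[k(|x-z|)\big]\ge\beta.$$

For distance ball noise, the variance is $Z(z)(1-Z(z))$. The condition asks that, reasonably often, a ball around a boundary point contains neither almost none nor almost all of the mass.

**Theorem 3.** *Let $R\ge1$. Consider log-concave distributions whose mean has norm at most $R$ and whose covariance eigenvalues lie in $[R^{-2},R^2]$. Given $k$, $R$ and $\beta$, all $\beta$-visible halfspaces are learnable with respect to $\Phi^k$ under all these distributions in time $\mathrm{poly}(n,R,1/\beta,1/\epsilon,\log(1/\delta))$.*

We use three known facts. The first two follow by a linear change of variables from [13, Lemma 5.5 and Theorem 5.14]. The third is the isoperimetric inequality of [12]; see also [13]. Let $p$ be the density of $D$ and $\bar x$ its mean.

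(F1) A slab of width $u$ has mass at most $Ru$.

(F2) On $B(\bar x,1/(9R))$, we have $p\ge e^{-O(n)}\sup p$.

(F3) Let $Q$ be a log-concave distribution and $S_1,S_2,S_3$ a partition of $\mathbb R^n$. For an absolute constant $c_0>0$,
$$Q(S_3)\ge c_0\,\frac{\mathrm{dist}(S_1,S_2)}{E_Q|x-E_Qx|}\,Q(S_1)\,Q(S_2).$$

*Proof of Theorem 3.* In this proof, $\lesssim$ hides a fixed power of $2nR/\beta$. Conditions (R1) and (R2) hold with $K\lesssim1$, by the moment bounds and (F1). By Theorem 2, it suffices to prove (R3) with $1/s$ and $K$ equal to fixed powers of $2nR/\beta$.

Let $U=-\ln p$, a convex function. Let $S$ be $\mathbb R^n$ or $H$, and let $D_S$ be $D$ or $D_H$ accordingly. For $z\in S$ with $p(z)>0$,
$$\int_Se^{-(U(x)+U(z))/2}dx\le\int_Se^{-U((x+z)/2)}dx\le2^n\int_Se^{-U(x)}dx.$$
Markov's inequality gives
$$D_S\{U>U(z)+T\}\le2^ne^{-T/2}.\tag{8}$$

*A ball centered on the boundary.* Consider the side of $H$ opposite to $\bar x$, or either side if $\bar x\in H$. It has mass at least $\beta$, so $|\ell(\bar x)|\le R/\sqrt\beta$ by Chebyshev's inequality. By (8) and (F1), this side contains a point $z_1$ with
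$$U(z_1)\le U(\bar x)+2n+2\ln(4/\beta),\qquad|\ell(z_1)|\ge\beta/(4R).$$
The convex hull of $z_1$ and $B(\bar x,1/(9R))$ contains a closed ball $B_0$ with center $z_0\in H$ and radius $r_0$, where $1\lesssim r_0$. By (F2) and convexity, $U\le\inf U+T$ on $B_0$ for some $1\le T\lesssim1$.

*A large convex set of interior points.* Put $\eta=\beta/(16(n+1+T))$ and $T_1=T+2n+2/\eta$. Define the convex sets
$$F=\{U\le U(z_0)+T_1\},\qquad G=(1-\eta)F+\eta z_0.$$
Then $B_0\subseteq F$, and $D_S(F)\ge1-\eta$ by (8). Convexity gives $U((1-\eta)x+\eta z_0)\le U(x)+\eta T$. So for both choices of $S$,
$$D_S(G)\ge(1-\eta)^{n+1}e^{-\eta T}\ge1-\beta/16.\tag{9}$$

Every point within $\eta r_0$ of $G$ lies in $F$, and $U$ varies by at most $T+T_1$ on $F$. Thus, if $x$ is within $\eta r_0/2$ of $G$ and $|u|\le\eta r_0/2$, convexity yields
$$U(x+u)-U(x)\le\frac{2|u|(T+T_1)}{\eta r_0}.$$
Choose $1/s$ to be a fixed power of $2nR/\beta$ that is large enough to ensure
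$$s\le\min\Big\{\frac{\eta r_0}{4(T+T_1)},\ \frac\beta{16R}\Big\}.$$
Then all points within $t$ of $G$ are $s$-interior.

*Contact.* For $\theta\in(0,1)$, the set $\{r:k(r)>\theta\}$ is an interval from 0 to some $\rho_\theta\in[0,\infty]$. Consequently,
$$\Delta(r)\ge\int_0^1\mathbf 1[\,|r-\rho_\theta|<t\,]\,d\theta.\tag{10}$$
Let $a(z,\theta)$ be the smaller of the masses of $B(z,\rho_\theta)$ and its complement. Jensen's inequality gives $\mathrm{Var}_x[k(|x-z|)]\le\int_0^1a(z,\theta)\,d\theta$. Take $z\sim D_H$ and $\theta$ uniform. By visibility and (9), with probability at least $\beta/2$ we have both $z\in G$ and $a(z,\theta)\ge\beta/4$.

Fix such $z$ and $\theta$. By (F1), $\rho_\theta\ge\beta/(8R)\ge2s$. Let
$$X=\big\{x\in G:\ \big||x-z|-\rho_\theta\big|<t/2\big\}.$$
Either $D(X)\ge\beta/16$, or the parts of $G$ inside and outside this shell each have mass at least $\beta/8$. In the second case, apply (F3) to $D$ conditioned on $G$. This distribution is log-concave, with mean distance to its centroid at most $R\sqrt{2n}$. In both cases, $1\lesssim D(X)$.

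For $x\in X$ and $|\alpha|\le t/2$, the pair $(x,z+\alpha w)$ belongs to the set $\Gamma$ of Definition 2. Its distance differs from $\rho_\theta$ by less than $t$, and $p(z+\alpha w)\ge p(z)/2$. By (10), the integral in (R3) is therefore at least
$$\frac t2\cdot\Big(\int_Hp\Big)\cdot\frac\beta2\cdot\inf_{z,\theta}D(X),$$
where the infimum is over the pairs $(z,\theta)$ just considered.

Finally, $\int_Hp$ is the density of $\ell(x)$ at 0. This density is log-concave, and 0 is interior to its support, so it is continuous there. Applying (F3) to shrinking slabs around $H$ gives $1\lesssim\int_Hp$. This proves (R3). □

### 5.2 The dependence on visibility is necessary

The following lower bound holds for a single product distribution in each dimension, even if the learner knows it.

**Theorem 4.** *There are absolute constants $a,\beta_0>0$ and, for each $n$, an isotropic log-concave distribution $D$ on $\mathbb R^n$ with the following property. For each $\beta\in[e^{-an},\beta_0]$ there are a radius $\rho$ and two halfspaces $c_1,c_2$, both $\beta$-visible under $\Phi^{\mathrm{dr}(\rho)}$, such that*
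$$D(c_1)\ge0.45,\qquad D(c_1\ne c_2)\ge1/4,\qquad\Pr[y=1]\le\beta^a\ \text{ for either target}.$$
*Any learner for these two targets with $\epsilon<1/8$ and $\delta\le1/4$ needs more than $\beta^{-a}/5$ examples.*

*Proof.* Standardize the density $2(1-u)$ on $[0,1]$ to mean 0 and variance 1. This gives a bounded log-concave variable $X$ with $\gamma=EX^3>0$. Let $D$ be the law of $n$ independent copies of $X$.

Let $T$ be at least a large constant and at most a small constant times $n$. Put $\theta=\sqrt{T/n}$. For $u$ in the support of $X$, reweight the law of $X$ by $e^{-\theta(X-u)^2}$ and normalize it. Call the result $Q_u$. Since all variables are bounded, Taylor expansion gives, uniformly in $u$,
$$m(u):=E_{Q_u}X=-\theta(\gamma-2u)+O(\theta^2),$$
$$q(u):=E_{Q_u}(X-u)^2=1+u^2+O(\theta).$$

For a constant $\zeta\in(0,1)$ chosen below, set
$$d=\zeta\theta n,\qquad\rho^2=n\,Eq(X)+2d.$$
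Call $x$ *typical* if
$$\Big|\sum_iq(x_i)-n\,Eq(X)\Big|\le d\qquad\text{and}\qquad\sum_im(x_i)\le-\gamma\theta n/2.$$
For small $\theta$, we have $Em(X)\le-3\gamma\theta/4$. By Hoeffding's inequality, the atypical instances have mass at most $3e^{-\Omega(\zeta^2T)}$.

Fix a typical $x$, and let $Q=\prod_iQ_{x_i}$. Then
$$dD(z)=A_x\,e^{\theta|z-x|^2}dQ(z),\qquad A_x=E_{z\sim D}\,e^{-\theta|z-x|^2}.$$
Under $Q$, the variable $|z-x|^2$ has mean in $[\rho^2-3d,\rho^2-d]$ and variance $O(n)$. Since $d^2=\zeta^2Tn$, for large $T$ it lies in $(\rho^2-4d,\rho^2)$ with probability at least $1/2$. Hence
$$Z(x)\ge\tfrac12A_x\,e^{\theta\rho^2-4\zeta T}.\tag{11}$$

Let $S=\{z:\sum_iz_i\ge0\}$. Hoeffding's inequality gives $Q(S)\le e^{-a_1T}$, where $a_1\in(0,1)$ does not depend on $\zeta$. Thus $D(S\cap B(x,\rho))\le A_xe^{\theta\rho^2-a_1T}$. With $\zeta=a_1/8$, we obtain
$$D(S\cap B(x,\rho))\le2e^{-a_1T/2}Z(x).\tag{12}$$
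So every target contained in $S$ has $\Pr[y=1]\le e^{-\Omega(T)}$.

We turn to visibility. By Jensen's inequality,
$$A_x\ge\exp\Big(-\theta\sum_i(1+x_i^2)\Big)\ge e^{-\theta\rho^2-O(T)}.$$
So (11) gives $Z(x)\ge e^{-O(T)}$. The range of $T$ forces $n$ to be large, so (12) and the central limit theorem give $1-Z(x)\ge D(S)-2e^{-a_1T/2}\ge1/4$.

Also by the central limit theorem, $\sum_ix_i/\sqrt n$ lies in each of $[0,0.1]$ and $[0.9,1]$ with probability at least $0.02$. The atypical mass is at most $0.01$. Each interval therefore contains a value, $b_1$ or $b_2$ respectively, whose hyperplane gives conditional mass at least $1/2$ to typical instances. Let
$$c_j=\Big\{x:\sum_ix_i/\sqrt n\ge b_j\Big\}\subseteq S.$$
Both classes of each $c_j$ have mass at least $0.15$. Moreover, $D(c_1)\ge0.45$ and $D(c_1\ne c_2)\ge1/4$. Both halfspaces are $e^{-CT}$-visible for an absolute constant $C$. Taking $T=\ln(1/\beta)/C$ proves the first claim, for small enough $a$ and $\beta_0$.

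With at most $\beta^{-a}/5$ examples, all labels are 0 with probability at least $4/5$ under either target. Run the learner on instances from $D$ that are all labeled 0. For one of the two targets, its error is at least $1/8$ with probability at least $1/2$. On true examples for that target, it fails with probability at least $1/2-1/5>1/4$. □

The same construction separates our learner from the minimum disagreement strategies studied in [11].

**Proposition 2.** *For every large $n$, there are an isotropic log-concave distribution, a radius and a target halfspace with the following properties. A random positive instance is mislabeled with probability above $0.99$. Every hypothesis that disagrees with the noisy labels with probability at most $0.04$ has error above $0.4$. Nevertheless, the learner of Theorem 3 reaches error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

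*Proof.* Take $c_1$ from Theorem 4, with a constant $\beta$ such that $\beta^a\le0.004$. A positive instance gets the label 1 with probability at most $0.004/0.45$. A hypothesis with disagreement at most $0.04$ has mass at most $0.044$, and hence error above $0.4$. Theorem 3 applies with $R=1$ and constant $\beta$. □

A halfspace that misses the support has disagreement at most $0.004$ here. So on large samples, ERM over halfspaces has error above $0.4$ with high probability. The Bayes classifier of the noisy data also has error above $0.4$.

## 6 Conclusions

Under the regularity conditions of Definition 2, distance ball noise imposes no error floor on halfspaces, and the target can be recovered in polynomial time. This holds even in cases where almost all positive instances are mislabeled. The learner relies on instances at the decision boundary, whereas a margin can leave the target unidentifiable. For isotropic log-concave distributions, polynomial dependence on the inverse visibility is both sufficient and, in the range of Theorem 4, necessary.

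Our polynomials have large degree, and the learner must know the similarity function. The results do not cover the weight ball model of [11], where the radius varies with the center and Lemma 1(a) no longer applies. Efficient learning in that model remains open.

## References

1. D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2:343–370, 1988.
2. A. Brahmbhatt, R. Saket, and A. Raghuveer. PAC learning linear thresholds from label proportions. In *NeurIPS*, 2023.
3. M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Learning conditional averages. arXiv:2602.11920, 2026.
4. C. K. Chow. On the characterization of threshold functions. In *Symposium on Switching Circuit Theory and Logical Design*, pages 34–38, 1961.
5. I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. A polynomial time algorithm for learning halfspaces with Tsybakov noise. arXiv:2010.01705, 2020.
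6. I. Diakonikolas, D. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
7. I. Diakonikolas, D. Kane, and A. Stewart. Learning geometric concepts with nasty noise. In *STOC*, 2018.
8. I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. In *COLT*, 2020.
9. A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, pages 385–394, 2005.
10. S. Jabbari Arfaee. *PAC-Learning with Label Noise*. Master's thesis, University of Alberta, 2011.
11. S. Jabbari, R. C. Holte, and S. Zilles. PAC-learning with general class noise models. In *KI*, 2012.
12. R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13:541–559, 1995.
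13. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.
14. A. K. Menon, B. van Rooyen, and N. Natarajan. Learning from binary labels with instance-dependent corruption. arXiv:1605.00751, 2016.
15. R. Nosofsky. Attention, similarity, and the identification–categorization relationship. *Journal of Experimental Psychology: General*, 115:39–57, 1986.
16. G. Patrini, R. Nock, P. Rivera, and T. Caetano. (Almost) no label no cry. In *NIPS*, 2014.
17. N. Quadrianto, A. Smola, T. Caetano, and Q. Le. Estimating labels from label proportions. *Journal of Machine Learning Research*, 10:2349–2374, 2009.
18. R. Saket. Learnability of linear thresholds from label proportions. In *NeurIPS*, 2021.
19. S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
20. Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.
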